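# Paying Honest Blocks and Not Withheld Ones: Reward Allocation with an Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

When two proof-of-work blocks compete, a reward rule must decide whom to pay without knowing who caused the fork. Paying both makes attacks free, and penalizing both lets an attacker harm honest miners. Zhang and Preneel called this the dilemma between "rewarding the bad" and "punishing the good". We show that sufficiently frequent workshares remove it, with no change to the longest-chain rule.

We assume static difficulty, instant communication among honest miners, and an adversary of power $\alpha<1/2$ that controls tie-breaking. Our rule, *Timely Reward Splitting* (TRS), uses $q$ work objects per block and settles each height after $w$ blocks. Against every strategy, it pays honest blocks in full, even orphaned ones, and pays nothing for blocks withheld while $\Theta(\log^2q)$ or more honest objects are mined. The expected number of exceptions per mined block is at most
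$$2(w+1)\big(4\alpha(1-\alpha)\big)^w+O(\log^2 q/q).$$

Among rules with window $w$ and a budget of one unit per height, the base $4\alpha(1-\alpha)$ is optimal. For such rules we also determine the window needed for an approximate equilibrium: with large $q$, it is $\Theta((1-2\alpha)^{-2})$ as $\alpha\to1/2$. Finally, in the same model and for large $q$, Proportional Reward Splitting gives a constant gain to a miner who stays one block behind the tip.

## 1 Introduction

Selfish mining [5] profits by orphaning honest blocks. One defense is to pay for orphaned work, as FruitChains does [10]. This protects honest miners, but it also refunds an attacker whose double spend fails. A second defense is to reduce the reward of all competing blocks, as Reward Splitting [17] and Colordag [1] do. Attacks then have a price, but their victims pay it too. Zhang and Preneel [17] found this tension across the protocols they evaluated. Its source is that a withheld block and an honest sibling can look identical in the ledger.

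Aumayr, Avarikioti, Karakostas, Kreder and Shastry [2] brought *workshares* to this problem. These are low-difficulty solutions produced by the ordinary mining loop. Their Proportional Reward Splitting (PRS) uses workshares to estimate mining power and divides each height's reward accordingly. They seek a rule that keeps the host's fork choice, has a fixed budget per height, settles within a short window, and has a provable incentive guarantee. They present PRS as a better balance between the two sides of the dilemma.

We ask what the best rule under these constraints can achieve, and find that no balance has to be struck. If workshares reference one another, they reveal which block was withheld.

The idea is to use the longest path of references as a clock. A block that is mined on fresh information and released at once is concurrent with few objects on this path. A withheld block is concurrent with many. TRS pays only blocks of the first kind. Longest paths have been used to filter rewards before [1], and workshares have been used as a clock for breaking ties [12].

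The difficulty is that a reward rule sees only what the canonical blocks record. An adversary with nearly half of the power can produce nearly all of those blocks, and it can suppress or add evidence just before a reward settles. We prove that forging the clock is, up to a polynomial factor, no easier than producing $w$ consecutive canonical blocks. The reason is that work spent on outweighing an honest block's history cannot also extend that block.

**Summary of Contributions and Roadmap.** Our results hold in the model of Section 2, which has static difficulty, no delay among honest miners, and adversarial tie-breaking.

- We define TRS (Section 3). For large $q$, it pays honest blocks in full and late blocks nothing, up to the error stated in the abstract (Theorem 1). The guarantee extends to small network delays (Corollary 1).
- For $w\ge600/(1-2\alpha)^2$ and large $q$, no strategy gains more than $e^{-\Omega(\sqrt w)}+O(\log^2q/q)$ in relative revenue (Theorem 2).
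- Every rule with window $w$ and unit budget lets the adversary destroy a fraction $\Omega(w^{-3/2}(4\alpha(1-\alpha))^w)$ of honest income. If $2w+1\le1/(64(1-2\alpha)^2)$, the adversary can take three quarters of all rewards (Theorem 3). Both bounds hold for every workshare rate.
- As $q\to\infty$, PRS with a recency window of at least two blocks admits a deviation with constant gain, for every $\alpha<1/2$. A miner with 10% of the power earns 18.4% of the rewards (Theorem 4).

## 2 Model and Notation

### 2.1 Notation

| Symbol | Description |
|---|---|
| $\alpha$, $\beta=1-\alpha$ | adversarial and honest power, $0<\alpha<1/2$ |
| $\delta=\beta-\alpha$ | honest advantage |
| $q$ | expected number of work objects per block |
| $w\ge1$ | settlement window, in blocks |
| $K=\lceil\ln^2q\rceil$, $J=3K+1$ | tolerances, in work objects |
| $N$ | length of the execution, in steps |
| $\mathrm{hon}(s,t]$, $\mathrm{adv}(s,t]$ | numbers of honest and adversarial objects mined in steps $s+1,\dots,t$ |
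| $\mathrm{hb}(s,t]$, $\mathrm{ab}(s,t]$, $\mathrm{blk}(s,t]$ | numbers of honest, adversarial and all blocks among them |

Constants in $O(\cdot)$, and the meaning of "large $q$", depend only on $\alpha$, uniformly on compact subsets of $(0,1/2)$. They do not depend on $w$, $N$ or the strategy.

### 2.2 Execution Model

**Work objects.** An object is a block or a workshare. It references earlier objects, and it *sees* every object reachable through references. Two distinct objects are *concurrent* if neither sees the other. We write $\mathrm{past}(x)$ for $x$ together with everything it sees.

Genesis is an honest block of height $0$, mined at step $0$. Every other object names a *parent*, which is a block of maximum height among those it sees. The object's height is its parent's height plus one. Thus distinct blocks of equal height are concurrent.

**Mining.** A *query* specifies which existing objects a new object would see, and its parent. Before each step, the adversary chooses its own query and also the honest query. The only restriction is that the honest query sees all earlier honest objects.

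One object is then created. It is adversarial with probability $\alpha$ and honest otherwise, and it uses the corresponding query. Independently, it is a block with probability $1/q$.

The adversary may be adaptive and randomized. By choosing the honest query, it decides when its objects are revealed and how ties are broken. It may maintain any number of private forks. Under every strategy, honest objects are totally ordered by seeing, and honest blocks have strictly increasing heights.

**The chain.** After $N$ steps, the *chain* $B_0,\dots,B_n$ is the sequence of parents leading to the last honest block. Block $B_i$ *records* the objects of $\mathrm{past}(B_i)\setminus\mathrm{past}(B_{i-1})$. In probability estimates we let the execution continue after step $N$.

### 2.3 Game Theoretic Model

Let $R_A$ and $R_H$ be the total rewards of the adversary and of the honest miners. The adversary's *relative revenue* is
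$$\limsup_{N\to\infty}\ \mathbb E R_A/\mathbb E(R_A+R_H).$$
The adversary mines honestly if both queries always see all existing objects. Honest mining is an *$\eta$-equilibrium* if no strategy has relative revenue above $\alpha+\eta$.

### 2.4 Property Definitions

**Definition 1 (Window).** A *unit-budget rule with window $w$* has a fixed offset $a\in\{0,\dots,w\}$. For each height $h$, it pays at most one unit in total, and only to miners of objects recorded by $B_{h-a},\dots,B_{h-a+w}$. It pays the whole unit whenever these objects show no conflict, meaning that they are totally ordered and all see $B_{h-a-1}$.

Bitcoin's rule, Reward Splitting and PRS are of this form.

**Definition 2 (Late and redundant blocks).** A block is *late* if it is concurrent with at least $J$ honest objects. It is *redundant* if another block of its height existed when it was mined.

A block is late if it is withheld while $J$ honest objects are mined, or if its miner ignores $J$ honest objects. Mining $J$ honest objects takes $O(\log^2q/q)$ block intervals on average. Honest blocks are never late.

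## 3 The TRS Protocol

**Mining.** Miners extend a longest chain, reference all objects they know, and broadcast every object they find. As in [2], blocks and workshares come from the same hash queries. Unlike in [2], the references inside a workshare are retained. Workshares have no weight in the fork choice.

**Spine and lag.** The *spine* of a block $B$ is a largest totally ordered subset of $\mathrm{past}(B)$, with ties broken by a fixed rule. Equivalently, it is a longest path of references from $B$ to genesis, so it can be computed in linear time. Parent pointers count as references. The *lag* of a block in $\mathrm{past}(B)$ is the number of spine objects concurrent with it.

**Reward rule.** Height $h\ge1$ is *settled* by $B_{h+w}$ as follows.

1. Compute the spine of $B_{h+w}$.
2. Call a block of height $h$ in $\mathrm{past}(B_{h+w})$ *timely* if its lag is at most $K$.
3. Divide one unit equally among the timely blocks of height $h$. If there are none, pay nothing.

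Membership in the chain gives a block no claim to the reward. TRS satisfies Definition 1 with $a=0$. When everyone is honest, all lags are zero and the payments are those of Bitcoin.

## 4 Theoretical Analysis

### 4.1 Main Theorems

An execution contains $N/q$ new blocks in expectation, and we measure errors against this number.

**Theorem 1 (Attribution).** *In the model of Section 2, let $q$ be large. There is*
$$\varepsilon=2(w+1)(4\alpha\beta)^w+O(K/q)$$
*such that, for every strategy and every $N$, TRS satisfies the following.*

1. *The expected number of honest blocks at settled heights that receive less than one unit is at most $\varepsilon N/q$.*
2. *The expected total payment to late blocks is at most $\varepsilon N/q$.*

The first part bounds censorship susceptibility. It also shows that, up to the same error, blocks competing with honest blocks earn nothing, whether their fork wins or loses. The second part also covers withheld blocks that have no competitor.

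**Theorem 2 (Incentive compatibility).** *In the same model, let $w\ge600/\delta^2$ and let $q$ be large. Let $W$ be the number of redundant blocks. There is $\eta=3we^{-\delta w/160}+O(K/q)$ such that, for every strategy, TRS satisfies*
$$\mathbb E[\beta R_A-\alpha R_H]\le-\tfrac14\,\mathbb EW+\eta N/q+o(N).$$
*Moreover, honest mining is an $8\eta$-equilibrium.*

Since $\delta w\ge\sqrt{600w}$, the first term of $\eta$ is $e^{-\Omega(\sqrt w)}$, with absolute constants.

We first bound the adversary's private lead. We then show that TRS is correct unless the adversary captures a long suffix of the spine, and we bound the probability of capture.

### 4.2 The Adversary's Lead

After step $t$, let $M_t$ be the largest height of any block. Let $P_t$ be the largest height of a block that is honest or is seen by an honest object. The *lead* is $\ell_t=M_t-P_t$. For $h\ge1$, define
$$s_h=\min\{t:P_t\ge h\},\qquad \lambda_h=M_{s_h}-h .$$
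The stopping time $s_h$ is always an honest step. If there is an honest block of height $h$, it is mined at step $s_h$.

**Lemma 1.** *Let $T_i$ be the expected number of steps $t\le N$ with $\ell_{t-1}=i$. For all integers $i,k\ge0$,*
$$\sum_{j\ge k}T_j\le(\alpha/\beta)^kN,\qquad \mathbb E\,\#\{h\le P_N:\lambda_h=i\}\le T_i/q .$$
*Consequently,*
$$\mathbb E\sum_{h\le P_N}(2\alpha)^{-\lambda_h}\le 2N/q. \tag{1}$$

*Proof.* The lead increases only at an adversarial block, and then by one. So it crosses upward from $i$ at most $\alpha T_i/q$ times in expectation. Every honest block mined at lead $i+1$ takes the lead to at most $i$. Downward crossings cannot outnumber upward ones, so $\beta T_{i+1}\le\alpha T_i$. This gives the first inequality.

Fix a step $t$. The heights with $s_h=t$ have distinct values of $\lambda_h$, ranging from $\ell_t$ to $\ell_{t-1}-1+(M_t-M_{t-1})$. The value $i$ therefore requires either a fall of the lead from above $i$ to at most $i$, or an honest block mined at lead $i$. The expected numbers of these events are at most $\alpha T_i/q$ and $\beta T_i/q$. This gives the second inequality.

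By the first inequality, the distribution $(T_i/N)_i$ is dominated by a geometric distribution with ratio $\alpha/\beta$. Hence
$$\sum_iT_i(2\alpha)^{-i}\le N\,\frac{1-\alpha/\beta}{1-1/(2\beta)}=2N,$$
and (1) follows. ∎

Call a step $s$ *regular* if every interval of more than $K$ steps that meets $[s-8K,s+8K]$ has strictly more honest than adversarial steps. Call a height $h$ regular if $s_h$ is.

**Lemma 2.** *The expected number of irregular heights $h\le P_N$ is $O(N/q^2)$.*

*Proof.* By the Chernoff bound, an interval of $k$ steps lacks an honest majority with probability at most $(4\alpha\beta)^{k/2}$. A fixed step is therefore irregular with probability at most
$$\xi=\sum_{k>K}(k+16K)(4\alpha\beta)^{k/2}=O(q^{-4}).$$
At most $\ell_{t-1}+1$ heights have $s_h=t$. By Cauchy–Schwarz and Lemma 1, the expected count is at most
$$\Big(N\xi\sum_iT_i(i+1)^2\Big)^{1/2}=O(N/q^2).\qquad∎$$

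### 4.3 Correctness of the Clock

List the honest objects in order as $o_0,o_1,\dots$. Fix a settled height $h$, and let $o_c$ be the object mined at step $s_h$. We say that $h$ is *captured* if the spine of $B_{h+w}$ contains no $o_d$ with $d\ge c+J$.

**Lemma 3.** *Let $h$ be settled, regular and not captured.*

1. *The honest block of height $h$, if it exists, is timely.*
2. *No late block of height $h$ is timely.*
3. *If the honest block exists and no adversarial block is mined within $8K$ steps of it, it receives the whole unit.*

*Proof.* Put $s=s_h$. Maximality of the spine gives an exchange property: between any two of its honest objects, the spine has at least as many objects as the honest sequence does.

Call the steps strictly between two consecutive honest spine objects a *gap*. By the exchange property, at least half of the steps in a gap are adversarial. Since $s$ is regular, a gap that meets $[s-8K,s+8K]$ has at most $K$ steps.

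For part 1, the honest block is $o_c$. It lies in $\mathrm{past}(B_{h+w})$ because a later honest object is on the spine. If $o_c$ is on the spine, its lag is zero. Otherwise $s$ lies in a gap. Every spine object concurrent with $o_c$ was mined in this gap, so the lag is at most $K$.

For part 2, let $y\in\mathrm{past}(B_{h+w})$ be a late block of height $h$. It does not see $o_c$, since it would then have height above $h$. Also, $o_{c-1}$ does not see $y$, by the definition of $s_h$. The honest objects concurrent with $y$ therefore form an interval of indices that starts at or before $c$ and ends at or after $c-1$.

This interval contains $J$ consecutive indices within $[c-J,c+J-1]$. By regularity, these $J$ objects were mined within $8K$ steps of $s$. As $h$ is not captured, each is on the spine or in a gap of at most $K$ steps. So one of the first $K+1$ of them, say $o$, is on the spine, and so is one of the last $K+1$, say $o'$.

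There are at least $K+1$ honest objects from $o$ to $o'$ inclusive, and hence at least $K+1$ spine objects. Each of these is concurrent with $y$. Indeed, if $y$ saw one of them it would see $o$, and if one of them saw $y$ then so would $o'$. The lag of $y$ thus exceeds $K$.

For part 3, let $y$ be an adversarial block of height $h$. Every honest object mined between $y$ and $o_c$, whichever came first, is concurrent with $y$. If the two are more than $8K$ steps apart, regularity gives more than $4K\ge J$ such objects. Then $y$ is late, and part 2 applies. ∎

### 4.4 The Probability of Capture

For a settled height $h$, let $b=b(h)$ be the last honest block among $B_0,\dots,B_{h+w}$. The *run* of $b$ is the maximal sequence of adversarial chain blocks that immediately follows $b$. Let $B_g$ be the last block of the run, or $b$ itself if the run is empty. Then $g\ge h+w$.

Every honest block mined no later than $B_g$ has height at most $g$. This holds because either $B_{g+1}$ is honest or $g=n$.

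**Lemma 4.** *Let $h$ be settled, regular and captured. Put $s=s_h$ and $\lambda=\lambda_h$, and let $m$ be the step at which $b$ is mined. Let $u$ be the later of $s$ and the step at which $B_g$ is mined.*

*If $m\le s$, then*
$$\mathrm{ab}(s,u]+\lambda\ge g-h\ge\max\{w,\mathrm{hb}(s,u]\}. \tag{2}$$

*If $m>s$, then $b$ is the $j$-th honest block after step $s$, for some $1\le j\le w$. Let $k$ count the adversarial blocks in $(m,u]$ that see $b$. Let $Y$ count the adversarial objects in $(s,u]$ that do not see $b$. Then*
$$k\ge\mathrm{hb}(m,u],\qquad \lambda+\mathrm{blk}(s,m]+k\ge w,\qquad Y\ge\mathrm{hon}(s,m]-J. \tag{3}$$

*Proof.* Suppose $m\le s$. The chain blocks with heights in $(M_s,g]$ are adversarial and are mined in $(s,u]$. The honest blocks mined in $(s,u]$ have distinct heights in $(h,g]$. This proves (2).

Suppose $m>s$. Honest blocks after step $s$ have distinct heights above $h$, so $j\le w$. Write $h_b$ for the height of $b$. The run gives $k\ge g-h_b\ge\mathrm{hb}(m,u]$. Also $h_b\le M_s+\mathrm{blk}(s,m]$. These facts give the first two inequalities of (3).

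For the third, let $s^*$ be the step of the last honest object on the spine. Capture means that $s^*<s$ or $\mathrm{hon}(s,s^*]<J$. If $s^*\ge m$, the right-hand side is negative and we are done.

Otherwise, $b$ is not on the spine, and $B_{h+w}$ sees $b$. Among the spine objects mined after step $s^*$, those that do not see $b$ form an initial segment. Replacing this segment by the honest objects of $(s^*,m]$ gives another totally ordered subset of $\mathrm{past}(B_{h+w})$. So the segment has at least $\mathrm{hon}(s^*,m]$ objects, all adversarial and all mined by step $u$.

If $s^*\ge s$, this gives $Y>\mathrm{hon}(s,m]-J$. If $s^*<s$, it gives
$$Y\ge\mathrm{hon}(s,m]+\mathrm{hon}(s^*,s]-\mathrm{adv}(s^*,s]\ge\mathrm{hon}(s,m]-K,$$
where the last step uses regularity. ∎

No object is counted by both $k$ and $Y$. The next lemma uses this to show that forging the clock does not improve the adversary's exponent.

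**Lemma 5.** *For large $q$, the expected number of settled heights that are regular and captured is at most $\big(2(w+1)(4\alpha\beta)^w+O(K/q)\big)N/q$.*

*Proof.* Put
$$z=\frac1{4\alpha\beta},\qquad\tau=\frac{\delta}{2\alpha q},$$
and assume $q\ge1/(\alpha\delta)$. Fix $h$ and condition on the history through step $s=s_h$. We construct nonnegative supermartingales that start at $1$ and are multiplied by one factor per step. By Ville's inequality, such a process ever reaches a level $v$ with probability at most $1/v$.

*The case $m\le s$.* Use the factor $1/(2\alpha)$ for an adversarial block, $1/(2\beta)$ for an honest block, and $1$ for a workshare. The mean factor is $1$. Under (2), the product at step $u$ is at least
$$(2\alpha)^{\lambda}z^{g-h}\ge(2\alpha)^\lambda z^w .$$
So this case has probability at most $(2\alpha)^{-\lambda}z^{-w}$.

*The case $m>s$.* Fix $j\le w$. Let $m$ now be the step of the $j$-th honest block after $s$, and let $b$ be that block. This $m$ is a stopping time.

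In steps $(s,m]$, use the factor $1+\tau$ for an adversarial object and $1/(1+\tau)$ for an honest one. Multiply by a further $z$ if the object is a block. Since $(z-1)/q=\tau\delta/(2\beta)$ and $1/(1+\tau)\le1-\tau+\tau^2$, the mean factor is
$$\Big(\alpha(1+\tau)+\frac\beta{1+\tau}\Big)\Big(1+\frac{z-1}q\Big)
\le\exp\Big(-\delta\tau+\beta\tau^2+\frac{\tau\delta}{2\beta}\Big)
=\exp\Big(\beta\tau^2-\frac{\tau\delta^2}{2\beta}\Big).$$
This is at most $1$, because $\tau\le\delta^2/2$.

After step $m$, use the following factors:

- $1/(2\beta)$ for an honest block;
- $1/(2\alpha)$ for an adversarial block that sees $b$;
- $1+\tau$ for an adversarial object that does not see $b$;
- $1$ otherwise.

The adversary's query is fixed before the step. If it sees $b$, the mean factor is $1+\delta/(2q)-\delta/(2q)=1$. If it does not, the mean factor is $1+\alpha\tau-\delta/(2q)=1$.

Under (3), the product at step $u$ equals
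$$(1+\tau)^{Y-\mathrm{hon}(s,m]}\,z^{\mathrm{blk}(s,m]}\,(2\alpha)^{-k}(2\beta)^{-\mathrm{hb}(m,u]}
\ \ge\ (1+\tau)^{-J}z^{w-\lambda}.$$
As $z\le1/(2\alpha)$, this has probability at most $(1+\tau)^J(2\alpha)^{-\lambda}z^{-w}$.

Sum over both cases and all $j$, and then sum over $h$ using (1). The expected count is at most
$$2\big(1+w(1+\tau)^J\big)z^{-w}N/q .$$
Finally, $(1+\tau)^J=1+O(K/q)$ and $wz^{-w}=O(1)$. ∎

*Proof of Theorem 1.* By Lemma 3, a late block is paid only at an irregular or captured height. Each height pays at most one unit, so Lemmas 2 and 5 give part 2.

An honest block is underpaid only at such a height, or when an adversarial block is mined within $8K$ steps of it. The expected number of these close pairs is at most $16KN/q^2$. This gives part 1. ∎

### 4.5 Incentive Compatibility

When $w$ is of order $\delta^{-2}$, a persistent attacker can capture a constant fraction of the heights. To prove Theorem 2, we show that its failed attempts cost more than its captures bring in. Throughout this subsection, $\delta^2w\ge600$ and $\kappa=\delta w/50$. In particular, $\delta w\ge600$.

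**Accounting.** Let $A$ and $H$ count the adversarial and honest blocks mined in steps $1,\dots,N$. Let $F$ count the honest blocks among them that are not paid in full. Then $R_H\ge H-F$ and $R_A+R_H\le M_N=A+H-W$. Since $\mathbb E[\beta A-\alpha H]=0$,
$$\mathbb E[\beta R_A-\alpha R_H]=\mathbb E[\beta(R_A+R_H)-R_H]\le\mathbb EF-\beta\,\mathbb EW. \tag{4}$$

**Active steps.** Call step $t$ *active* if $\ell_{t-1}\ge1$, or if the parent chain of the adversary's query omits the latest honest block. Activity is determined before the step. Let $D$ be the number of blocks mined in active steps up to $N$.

**Lemma 6.** $\alpha\,\mathbb ED\le3\,\mathbb EW+N/q^2$.

*Proof.* Every active step $t$ is of at least one of four kinds.

1. The adversary's query has height at most $M_{t-1}$. An adversarial block would be redundant. So there are at most $q\,\mathbb EW/\alpha$ such steps in expectation.
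2. The honest query has height at most $M_{t-1}$. Likewise, there are at most $q\,\mathbb EW/\beta$ such steps in expectation.
3. The lead is positive and the honest query has height $M_{t-1}+1$. An honest object then resets the lead to zero. There are at most $A$ resets, so there are at most $\mathbb EA/\beta\le N/q$ such steps in expectation.
4. The latest honest block shares its height with another block. An honest block mined in such a step can be charged to a redundant block of that height, and no height is charged twice. So there are at most $q\,\mathbb EW/\beta$ such steps in expectation.

Each active step yields a block with probability $1/q$. Therefore $\mathbb ED\le(1/\alpha+2/\beta)\,\mathbb EW+N/q^2$. ∎

Let $X_i=+1$ if the $i$-th block mined in an active step is adversarial, and let $X_i=-1$ otherwise. We regard all steps after $N$ as active. Because activity is decided in advance, the $X_i$ are i.i.d. with mean $-\delta$.

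Call an interval $I$ of indices *lucky* if
$$\sum_{i\in I}(X_i+\delta/2)\ge\kappa .$$
Call $i$ *covered* if $X_i=+1$ and $i$ lies in a lucky interval.

**Lemma 7.** *The expected number of covered indices $i\le D$ is at most $\alpha\,\mathbb ED/40+o(N)$.*

*Proof.* Extend $(X_i)$ to a two-sided i.i.d. sequence. This can only add covered indices. Hoeffding's lemma gives $\mathbb E e^{\delta(X_i+\delta/2)}\le1$. So the partial sums of $X_i+\delta/2$ ever reach $v$ with probability at most $e^{-\delta v}$.

If $i$ is covered, then $X_i=+1$, and a partial sum going left from $i-1$ or right from $i+1$ reaches $(\kappa-3/2)/2$. This has probability at most
$$2\alpha e^{-\delta^2w/100+3/4}\le\alpha/40 .$$

The indicators of coverage are stationary and ergodic. Let $C_d$ count the covered indices in $[1,d]$. The ergodic theorem and bounded convergence give
$$\mathbb E\max_{0\le d\le N}(C_d-\alpha d/40)=o(N).$$
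The claim follows because $D\le N$. ∎

**Exceptional blocks.** Let $x_0$ be an honest block of height $h$, mined at step $s\le N$, and let $x_1,x_2,\dots$ be the honest blocks after it. Put $t_0=\lceil wq/8\rceil$ and $S=\lceil\delta wq/20\rceil$. Call $x_0$ *exceptional* if one of the following holds.

- (E1) For some $0\le j\le w$, more than $\kappa$ adversarial blocks are mined between $x_j$ and $x_{j+1}$.
- (E2) $\lambda_h>w/4$.
- (E3) $\mathrm{blk}(s,s+t_0]>w/4$.
- (E4) $\mathrm{hon}(s,t]-\mathrm{adv}(s,t]<\delta t_0/2$ for some $t\ge s+t_0$.
- (E5) For some $1\le j\le w$, at least $S$ adversarial objects mined after $x_j$ do not see it, and the first $S$ of them include fewer than $\delta w/40$ blocks.

**Lemma 8.** *The expected number of exceptional blocks is at most $\big(3we^{-\delta w/160}+O(1/q)\big)N/q$.*

*Proof.* By Lemma 1, (E2) holds for at most $(\alpha/\beta)^{w/4}N/q\le e^{-\delta w/2}N/q$ blocks in expectation. For the other events, condition on the history through step $s$.

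Event (E1) has probability at most $(w+1)2^{-\kappa}$. Markov's inequality for $2^{\mathrm{blk}(s,s+t_0]}$ bounds the probability of (E3) by $e^{w/8+1}2^{-w/4}\le e^{-w/160}$. Hoeffding's inequality bounds that of (E4) by $\sum_{k\ge t_0}e^{-\delta^2k/8}=O(1/q)$.

In (E5), the objects are selected without regard to whether they are blocks. For each $j$, the Chernoff bound therefore gives probability at most $e^{-S/(8q)}\le e^{-\delta w/160}$.

Adding these bounds proves the lemma, since $2w+3\le3w$. ∎

Call a height *chargeable* if it is settled, regular and captured, and it has an honest block that is not exceptional.

**Lemma 9.** *For large $q$, the number of chargeable heights is at most three times the number of covered indices $i\le D$.*

*Proof.* Fix an honest chain block $b$ of height $h_b$, whose run ends at $B_g$, and put $L=g-h_b$. At most $L+1$ heights have $b(h)=b$.

Consider the steps after $b$ is mined, up to and including the step of $B_g$. Let $I$ be the interval of indices of the blocks mined in the active ones. Different blocks $b$ give disjoint intervals. Let $I^+$ and $I^-$ count the indices in $I$ with $X_i=+1$ and $X_i=-1$.

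Let $U$ count the run blocks mined in inactive steps. Let $Z$ count the adversarial blocks mined in the steps under consideration that do not see $b$. The latter blocks are mined in active steps and are not in the run. Hence
$$I^+\ge L-U+Z. \tag{5}$$

When a run block is mined in an inactive step, $b$ is still the latest honest block and the lead is zero. If $U\ge1$, the last such run block has height at least $h_b+U$, so $P_t\ge h_b+U-1$ just before it is mined. Thus every honest block after $b$ has height at least $h_b+U$, which also holds when $U=0$. Those mined before $B_g$ have height at most $g$. Hence
$$I^-\le L-U+1,\qquad\text{and so}\qquad \sum_{i\in I}X_i\ge Z-1. \tag{6}$$

Now let $h$ be chargeable, with $b(h)=b$.

*Case 1: $h>h_b$.* The honest block of height $h$ comes after $b$, so $h_b+U\le h\le g-w$. There are at most $L-U\le I^+$ such heights. Their existence also gives $|I|\ge L-U\ge w$. By (6), $I$ is lucky, because $\delta w/2-1\ge\kappa$.

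*Case 2: $h\le h_b$.* In the notation of the exceptional events, $b=x_j$ for some $0\le j\le w$. Since (E1) fails, $U\le\kappa$.

If $L\ge w/2$, then (5) gives $I^+\ge w/4\ge\kappa$. By (6), $I$ is lucky, because $\delta w/8-1\ge\kappa$.

If $L<w/2$, then $h_b>h+w/2$. So $b$ is mined at a step $m>s=s_h$, and $\lambda_h+\mathrm{blk}(s,m]>w/2$. Since (E2) and (E3) fail, $m>s+t_0$. By (3) and the failure of (E4), the number of adversarial objects in $(m,u]$ that do not see $b$ is
$$Y-\mathrm{adv}(s,m]\ge\delta t_0/2-J\ge S$$
for large $q$. Since (E5) fails, $Z\ge\delta w/40\ge\kappa+1$. By (5) and (6), $I$ is lucky and $I^+\ge\kappa$.

So whenever Case 2 occurs, $I$ is lucky and $L+1\le I^++U+1\le3I^+$.

In all cases, if some chargeable height has $b(h)=b$, then $I$ is lucky and at most $3I^+$ chargeable heights have $b(h)=b$. Summing over $b$ proves the lemma. ∎

*Proof of Theorem 2.* By Lemmas 6, 7 and 9, the expected number of chargeable heights is at most $\frac9{40}\mathbb EW+N/q^2+o(N)$.

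Consider an underpaid honest block whose height is not chargeable. By Lemma 3, it is unsettled, or its height is irregular, or it is exceptional, or it lies within $8K$ steps of an adversarial block. At most $w$ honest blocks are unsettled. Lemmas 2 and 8 and the count of close pairs therefore give
$$\mathbb EF\le\tfrac14\,\mathbb EW+\eta N/q+o(N).$$
Together with (4) and $\beta>1/2$, this is the stated inequality.

Honest blocks have distinct heights, so $W\le A$. Hence
$$\mathbb ER_H\ge\mathbb EH-\mathbb EF\ge(3/8-\eta)N/q-o(N).$$
The relative revenue minus $\alpha$ equals $\limsup_N\mathbb E[\beta R_A-\alpha R_H]/\mathbb E(R_A+R_H)$. If $\eta\le1/4$, this is at most $8\eta$. For larger $\eta$ the claim is trivial. ∎

### 4.6 Small Network Delays

Suppose now that objects arrive as a Poisson process of rate $q$, so that the mean block interval is $1$. Suppose that honest objects reach all honest miners within time $\Delta$. Call an honest object *isolated* if it arrives more than $\Delta$ after the preceding object.

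**Corollary 1.** *Fix $\alpha$, let $\Delta$ be sufficiently small, and take $q=\lceil\Delta^{-1/2}\rceil$. Define the chain and lateness using the isolated honest objects. Then both conclusions of Theorem 1 hold with*
$$\varepsilon=2(w+1)(4\alpha\beta)^w+O\big(\sqrt\Delta\,\log^2(1/\Delta)\big).$$

*Proof.* Assign the non-isolated honest objects to the adversary. Owners remain i.i.d., with adversarial probability $\alpha'=1-\beta e^{-q\Delta}\le\alpha+q\Delta$. Each isolated honest object sees all earlier honest objects.

This is an execution of the model of Section 2. Before each step, the adversary samples the next arrival time and miner conditionally on each of the two possible owners, and computes the two resulting queries.

Apply Theorem 1 with $\alpha'$. Replacing $\alpha'$ by $\alpha$ changes $\varepsilon$ by $O(q\Delta)$, uniformly in $w$. The reassigned honest blocks number at most $q\Delta\cdot N/q$ in expectation. ∎

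## 5 Comparison of Reward Mechanisms

### 5.1 Limits of Every Rule

We now show that the exponent in Theorem 1 and the order of the window in Theorem 2 cannot be improved.

**Theorem 3.** *In the model of Section 2, fix any $q$ and any unit-budget rule with window $w$. Some strategy has relative revenue at least $\varphi$ and forces $\mathbb ER_H\le(1-\varphi)\beta N/q+o(N)$, where*
$$\varphi\ \ge\ \max\left\{\frac{\delta\,(4\alpha\beta)^{w+1}}{4(w+1)^{3/2}},\ \ 1-2\delta\sqrt{2w+1}\right\}.$$
*In particular, if $2w+1\le1/(64\delta^2)$, its relative revenue is at least $3/4$.*

*Proof.* We use stubborn mining [9] together with censorship. A cycle begins at an honest block $b$. The adversary's queries see only $\mathrm{past}(b)$ and all its own objects from the current cycle.

When an honest block is found and the adversary already has a block of that height, it reveals that block and makes it the honest parent. If it has no such block, the cycle ends, and the new honest block becomes $b$.

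A cycle adds $L$ adversarial blocks and then one honest block to the chain. It ends when the honest blocks of the cycle first outnumber the adversarial ones. As in [6], the ballot theorem gives
$$\Pr[L=k]=\frac1{k+1}\binom{2k}k\alpha^k\beta^{k+1},\qquad\mathbb E(L+1)=\beta/\delta .$$
Every height has exactly one honest block, so $\mathbb En=\beta N/q$.

The adversarial blocks of a cycle record only adversarial objects, and these show no conflict. The cycle contains $(L-w)_+$ windows that lie wholly within these blocks, and each pays the adversary a whole unit. By the renewal-reward theorem, the fraction of such heights is
$$\varphi=(\delta/\beta)\,\mathbb E(L-w)_+ .$$
This gives both conclusions, and it remains to estimate $\varphi$.

The first bound follows from $\mathbb E(L-w)_+\ge\Pr[L=w+1]$ and $\frac1{k+1}\binom{2k}k\ge4^k/(4k^{3/2})$.

For the second, $\Pr[L\ge k]$ increases with $\alpha$ and equals $\binom{2k}k4^{-k}$ at $\alpha=1/2$. Therefore
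$$1-\varphi=\frac\delta\beta\sum_{k=0}^w\Pr[L\ge k]\le2\delta\,(2w+1)\binom{2w}w4^{-w}\le2\delta\sqrt{2w+1}.\qquad∎$$

Fix any tolerance in $(0,1/4)$, and allow $q$ to be chosen freely. By Theorems 2 and 3, the least window at which some unit-budget rule is an equilibrium within that tolerance is $\Theta(\delta^{-2})$ as $\delta\to0$.

### 5.2 Proportional Reward Splitting

PRS groups work objects by the height of their parent. It divides one unit within each group in proportion to intrinsic work, which is the number of leading zeros of an object's hash [2]. A workshare counts if it is recorded at most $R$ blocks after its parent.

**Theorem 4.** *In the model of Section 2, let $0<\alpha<1/2$ and $R\ge2$. As $q\to\infty$, the relative revenue under PRS of an adversary that always mines on the parent of the tip tends to*
$$f(\alpha)=\frac{\alpha\,\big(\beta\ln(\beta/\alpha)-\delta\big)}{\delta^2}\ >\ \alpha .$$

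*Proof.* The adversary publishes its workshares at once and discards its blocks. The chain is then entirely honest. Let $\sigma_i$ be the number of steps during which $B_i$ is the tip. As $q\to\infty$, the variables $\beta\sigma_i/q$ converge in distribution to independent unit exponentials $E_i$.

The honest objects with parent $B_i$ are mined while $B_i$ is the tip. The adversarial ones are mined while $B_{i+1}$ is the tip, and $B_{i+2}$ records them. Intrinsic work is a constant plus a geometric variable, and a block's excess of $O(\log q)$ is negligible among order $q$ objects. By the law of large numbers, the adversary's part of this group converges in distribution to
$$V=\frac{\alpha E_{i+1}}{\beta E_i+\alpha E_{i+1}} .$$
These parts are bounded and, after the first group, stationary and $1$-dependent. The relative revenue is therefore their mean, which tends to
$$\mathbb EV=\int_0^1\Pr[V>v]\,dv=\int_0^1\frac{\alpha(1-v)}{\beta v+\alpha(1-v)}\,dv=f(\alpha).$$
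Finally, $f(\alpha)>\alpha$ is equivalent to $\ln\frac{1+\delta}{1-\delta}>2\delta$, which holds for $0<\delta<1$. ∎

| Power $\alpha$ | 1% | 10% | 25% | 38% |
|---|---|---|---|---|
| Revenue $f(\alpha)$ | 3.7% | 18.4% | 32.4% | 41.9% |

The strategy needs no network advantage, and its gain does not shrink as the windows grow. The equilibrium claim of [2] for large parameters therefore fails in this model.

Theorem 4 does not contradict the fairness theorem of [2], which concerns the number of objects each party contributes. The step that fails is the passage from object counts to rewards, because under PRS an object is worth more in a small group. The Markov decision process of [2] fixes the split at $\alpha:\beta$, so it does not contain this deviation. The effect is a form of pool hopping [11].

## 6 Discussion

**The two parameters.** The workshare rate determines how brief a delay TRS can detect. The window determines how often the adversary can override the evidence. Theorem 3 shows that more workshares cannot replace a longer window.

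**Practical values.** With Bitcoin's maturity period $w=100$ and $\alpha=0.3$, the first term of Theorem 1 is below $6\cdot10^{-6}$. We have not optimized the $O(K/q)$ term or the constant $600$. We make no claim about performance at a six-block window, or with only a few workshares per block.

**Limitations.** The equilibrium of Theorem 2 is approximate. Workshares are unpaid, so publishing them is not strictly rewarded, and TRS does not reduce the variance of mining income. We do not analyze transaction fees, variable difficulty, or delays comparable to the block interval.

## 7 Related Work

The setting and design constraints come from Aumayr et al. [2]. The dilemma and the metrics behind it are due to Zhang and Preneel [17], who observed it in existing protocols through numerical evaluation.

The closest reward rules are Colordag [1] and the scheme of Sliwinski and Wattenhofer [13]. Colordag accepts blocks that lie on an almost longest path of a reference graph, and our timeliness test adapts this idea. Sliwinski and Wattenhofer deny rewards to blocks that are stale by more than a set number of blocks. In both schemes, making honest blocks safer requires tolerating longer delays. Within the tolerated delay, competing blocks are treated symmetrically. In TRS, the tolerated delay is a vanishing fraction of a block interval and does not grow with $w$. MAD-DAG [3] builds on Colordag's symmetric penalty and evaluates it with Markov decision processes. Counting concurrent objects to recognize an attacker is also the principle of PHANTOM [14].

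Several defenses detect withheld blocks in order to choose a fork. Heilman [7] uses unforgeable timestamps, and Publish or Perish [16] uses local arrival times. Sakurai and Shudo [12] use partial proofs of work as a fine clock for breaking ties, and StrongChain [15] gives them weight in the fork choice. Inertial mining [8] obtains an exact equilibrium for every minority miner by changing when miners switch forks. These approaches alter the choice of chain, so Theorem 3 does not apply to them. Doger and Ulukus [4] split rewards among parallel proofs in a different consensus protocol. TRS keeps the longest-chain rule and computes its payments from the ledger alone.
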